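# Playing against Exp3

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary who spends one unit of penalty per round against Hedge, and is restricted to binary penalties, does best by greedy play, which ends in a rotation. We ask what remains of this picture when the player sees only its own loss and uses Exp3. We find the exact worst case loss per round for every number of options $N$ and every learning rate $\eta$. It is again attained by a rotation, but the rotation is now unstable, and for almost all initial weights no binary adversary attains the worst case rate. For small $\eta$ the best binary adversary misses it by $(1+o(1))N(N-1)\eta^5/(3\ln(1/\eta))$, whereas the greedy adversary misses it by at least $(1-o(1))\eta^4/12$. Hence greedy play is no longer the best binary strategy.

## Keywords

Exp3 Algorithm, Adversary, Bandit Feedback, Greedy Algorithm, Binary Penalties, Unstable Rotation, Network Interdiction

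## 1. Introduction

An agent that repeatedly routes traffic over one of $N$ paths usually learns the state of the chosen path only. Anagnostou and Lambrou [1] have studied such selection problems under the assumption that the agent learns the state of all paths and follows Hedge [2]. Their adversary has a unit penalty budget in each round. They have shown, by an argument written for two options, that the greedy adversary is optimal among binary adversaries, and they have observed that its play becomes periodic.

In this paper we keep their adversary and take the extra information away from the player. In Section 2 we formulate the problem; in Section 3 we find the worst case loss rate; and in Section 4 we illustrate it with two options. In Section 5 we examine binary schemes. Our main result is that the greedy scheme is not optimal among them, together with the sharp asymptotic performance of the best one.

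### 1.1. The Bandit Game

There are $N\ge2$ options and $T$ rounds. In round $t$ the adversary chooses penalties $\ell_i^t\ge0$ with $\sum_i\ell_i^t=1$. The player draws an option $I$ from a distribution $p^t$, suffers $\ell_I^t$, and observes nothing else. The adversary knows all earlier draws, and therefore knows $p^t$, as in [1]. It does not know the current draw.

A *binary* adversary puts the whole penalty on one option. The *greedy* adversary puts it on an option of largest probability.

### 1.2. The Exp3 Algorithm

Auer, Cesa-Bianchi, Freund and Schapire have introduced Exp3 in [3]. We use its standard version for losses, without added exploration [4]. Fix $0<\beta<1$ and put $\eta=\ln(1/\beta)$. The player takes $p_i^t=w_i^t/\sum_jw_j^t$ and updates only the weight of the drawn option:

$$w_I^{t+1}=w_I^t\,\beta^{\ell_I^t/p_I^t}.\tag{1}$$

Under a unit budget, the usual analysis [4] bounds the long run loss per round by $1/N+\eta/2$. A refined inequality, stated by Zhang, Zhang, Luo and Mineiro in [5, Proposition A.4], leads to the bound $1/N+\sqrt{\eta/N}$. Kwon and Perchet [6] have determined the minimax regret for sparse bandit losses up to a logarithmic factor. None of these results gives the exact worst case of Exp3.

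### 1.3. Adversarial Analysis

More is known under full information. In [7] Anagnostou and Lambrou have found the best rotation against Hedge. It has geometric weights, is reached through fractional penalties, and yields $(1-\beta^{1/N})/(1-\beta)$ per round. Gravin, Peres and Sivan [8] have given tight regret lower bounds for Hedge. Guo and Mu [9] have found optimal pure play against it in $2\times2$ games, and Assos, Dagan and Daskalakis [10] have solved zero-sum games in continuous time. Su and Vlatakis-Gkaragkounis have bounded the surplus that can be extracted from regularized learners [11], and have shown that pure play retains its leading order [12].

We borrow several ideas. Our potential is that of [2], and our rotation is modeled on [7]. Dani and Hayes [13, Observation 8.1] have noted, for a particular adaptive adversary, that the trajectory of Exp3 is deterministic up to repetitions. Cheung and Piliouras [14] have used volume expansion to study learning in games. The comparison of volume growth with the number of control sequences comes from data rate bounds in control theory, see Colonius and Kawan [15]. Holding an unstable orbit by small corrections goes back to Ott, Grebogi and Yorke [16].

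### 1.4. Interpretations and Applications

In the interdiction example of [1] a pirate selects a sea area and a defender distributes a patrol force. Bandit feedback means that the pirate learns only about the area visited. A binary defender has a single vessel, which cannot be divided. Our results say that, against a slowly adapting pirate, this vessel should visit the areas in turn and, at rare and precisely timed moments, visit the second most likely area first.

## 2. Problem Formulation

**Problem 1.** *Given $N$, $\beta$ and a positive normalized initial weight vector $w$, find the supremum $L_{\max}(T)$ of*

$$\mathbb E\sum_{t=0}^{T-1}\sum_{i=1}^Np_i^t\ell_i^t$$

*over all adversaries, when the weights follow (1). Compare it with the supremum $L_{\rm bin}(T)$ over binary adversaries and with the value $L_{\rm gr}(T)$ for the greedy adversary.* □

We always let $T\to\infty$ first, with $N$, $\beta$ and $w$ fixed. "Almost all $w$" refers to Lebesgue measure on the simplex, for the given $\beta$. We abbreviate

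$$h=N\eta,\qquad \Lambda=\ln(1/\eta).$$

## 3. Recursion

Write the current weights as $\beta^{x_i}$ and call $x_i$ the *position* of option $i$. Let $\bar x$ be the mean position, and call $\max_i x_i-\min_i x_i$ the *spread*. A *state* is a position vector modulo common translations. For norms and volumes we represent it by the vector with $\bar x=0$.

If option $i$ is drawn, it moves to the right by $\ell_iu$, where

$$u=\frac1{p_i}=\sum_je^{\eta(x_i-x_j)}>1.\tag{2}$$

Define

$$V(x)=\ln\Big(\frac1N\sum_i\beta^{x_i-\bar x}\Big)\ge0,\qquad g(u)=-\ln\Big(1-\frac{1-\beta^u}{u}\Big)\quad(u\ge1).$$

Since $(1-\beta^u)/u=\int_0^\eta e^{-tu}dt$, the function $g$ is strictly decreasing and strictly convex. Also $g(1)=\eta$. Hence the equation $g(u)=\eta u/N$ has a unique root $u_*$, and $1<u_*<N$. Put

$$a=\frac\eta N-g'(u_*)>0,\qquad D(u)=g(u)-g(u_*)-g'(u_*)(u-u_*).$$

The function $D$ vanishes at $u_*$ and increases strictly as $u$ moves away from $u_*$.

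When option $i$ is drawn, $V$ changes by

$$\ln\Big(1-\frac1u+\frac{\beta^{\ell_iu}}u\Big)+\frac{\eta\ell_iu}N .$$

This is convex in $\ell_i$ and vanishes at $\ell_i=0$. At $\ell_i=1$ it equals $\eta u/N-g(u)=a(u-u_*)-D(u)$. Averaging over the draw gives, conditionally on the past and on $\ell^t$,

$$\mathbb E\,V(x^{t+1})\le V(x^t)+a\Big(1-u_*\sum_ip_i^t\ell_i^t\Big)-\sum_ip_i^t\ell_i^tD(1/p_i^t),\tag{3}$$

with equality for binary penalties.

**Proposition 1.** *Let $\rho=1/u_*$, i.e. let $\rho$ be the unique root in $(0,1)$ of*

$$1-\rho+\rho\,\beta^{1/\rho}=\beta^{1/(N\rho)}.\tag{4}$$

*For all $N,\beta,w$ there is a constant $K$ such that, for all $T$,*

$$\rho T-K\le L_{\max}(T)\le\rho T+\rho V(x^0)/a .$$

*For equal initial weights $V(x^0)=0$.* □

**Proof:** The upper bound follows by summing (3) and using $V\ge0$ and $D\ge0$.

For the lower bound put $s=u_*/N$, and let $x^*$ be the state $(s,2s,\dots,Ns)$. There $p_1=(1-\beta^s)/(1-\beta^{u_*})$, which equals $\rho$ by (4). Let the adversary penalize option 1 until it is drawn. It then moves to $s+u_*=(N+1)s$, and the state is $x^*$ again with cyclically shifted labels. Thus from $x^*$ a rotation yields an expected loss of exactly $\rho$ in every round. It remains to reach $x^*$ in finite expected time.

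Under greedy play the penalized option is drawn with probability at least $1/N$, and it moves from the leftmost position by an amount in $(1,N]$. While the spread exceeds $N$ the rightmost position does not change. Therefore greedy play brings the spread to at most $N$, in an expected time bounded in terms of the initial spread, and keeps it there.

Now suppose that all positions lie in $[0,N]$, and set targets $y_i=N+is<2N$. An *attempt* treats the options in turn. While $x_i<y_i$ it sets $\ell_i=\min\{1,p_i(y_i-x_i)\}$ and puts the remaining budget on another option. It is abandoned as soon as an option other than $i$ is drawn.

An attempt lasts at most $2N^2$ rounds, in which all probabilities are at least $\beta^{2N}/N$. So it reaches $x^*$ with probability bounded away from zero. After a failure the spread is at most $2N+N\beta^{-2N}$, and greedy play prepares a new attempt in bounded expected time. Hence the time $\tau$ of success has finite mean, and the expected loss is at least $\rho(T-\mathbb E\tau)$. ∎

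For fixed $N$ and small $\eta$ we have $g(u)=\eta-\eta^2(u-1)/2+O(\eta^3)$ on bounded sets, so

$$u_*=N-\frac{h(N-1)}2+O(\eta^2),\qquad \rho=\frac1N+\frac{\eta(N-1)}{2N}+O(\eta^2).\tag{5}$$

To first order the excess over $1/N$ is $N$ times that of the rotation against Hedge. For fixed $\beta$ and $N\to\infty$, the relation $g(u)\sim1/u$ gives $\rho\sim\sqrt{\eta/N}$, while Hedge loses only order $1/N$ per round.

## 4. Two Option Games and Numerical Results

For $N=2$, Equation (4) becomes $2s=1+\beta^s$ with $\rho=1/(2s)$. Some values of the loss per round follow.

| $\beta$ | Best rotation against Hedge | Worst case $\rho$ of Exp3 | Bound $1/2+\eta/2$ |
|---|---|---|---|
| 0.9 | 0.513 | 0.525 | 0.553 |
| 0.5 | 0.586 | 0.633 | 0.847 |
| 0.1 | 0.760 | 0.807 | 1.651 |

Two options already show why the two algorithms behave differently. Let $\gamma$ be the distance between the positions. Greedy play against Hedge maps $\gamma$ to $|1-\gamma|$, so every orbit becomes periodic. Against Exp3 each weight change maps $\gamma$ to $|1+\beta^\gamma-\gamma|$. The slope has absolute value $1+\eta\beta^\gamma>1$, so the optimal distance $s$ is a repelling fixed point. A fractional adversary can land on it exactly. A binary adversary in general cannot, and must keep correcting.

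## 5. Binary and Greedy Schemes

Call a round of binary play a *hit* if the penalized option is drawn. The realized loss is the number of hits, and the state changes only at hits. The trajectory is therefore determined by the *word* $i_1,i_2,\dots$ of options hit. The adversary can follow any prescribed word by penalizing each of its letters until it is drawn.

Let $X_m$ be the position of option $i_m$ just before the $m$th hit, and let $u_m$ be its jump (2). Put $r_m=\eta^{-1}\ln(u_m/u_*)$. The hit multiplies the total weight by $e^{-g(u_m)}$, so (2) gives

$$X_{m+1}-X_m=r_{m+1}-r_m+g(u_m)/\eta .\tag{6}$$

A hit on option $i$ changes only $x_i$, by an increasing bijection of the real line. It therefore acts on states as a diffeomorphism, with Jacobian

$$J(u)=1+\eta(u-1)>1.\tag{7}$$

Define the *cost* of the first $n$ letters of a word as

$$C_n=V(\text{state after }n\text{ hits})+\sum_{m\le n}D(u_m).$$

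If $\nu$ is the number of hits in $T$ rounds, summing the equality in (3) gives

$$u_*\,\mathbb E\nu=T+\frac{V(x^0)-\mathbb E\,C_\nu}a .$$

This holds for every binary adversary, including one that randomizes or changes its target between hits. It implies the following lemma.

**Lemma 1.** *Let $\delta\ge0$ and $K$ be constants. If every word that a binary adversary can produce satisfies $C_n\ge\delta n-K$ for all $n$, then the expected loss is at most $T/(u_*+\delta/a)+O(1)$. If every such word satisfies $C_n\le\delta n+K$, then it is at least $T/(u_*+\delta/a)-O(1)$.* □

By the *deficit* of a loss $L(T)$ we mean any limit point of $\rho-L(T)/T$. Our bounds on deficits hold for all limit points.

**Small learning rates.** In the asymptotic statements of Sections 5.1–5.3, $N$ is fixed and $\eta\to0$. The error terms in $\eta$ do not depend on $w$ or on time. On bounded sets $g'=O(\eta^2)$ and $g''=\eta^3/3+O(\eta^4)$. Hence $a=(1+O(\eta))\eta/N$, and for bounded $r_m$

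$$D(u_m)=(1+O(\eta))\,\kappa r_m^2,\qquad \kappa=N^2\eta^5/6.\tag{8}$$

By Lemma 1, a cost of $\kappa R$ per hit, with $R$ bounded, corresponds to the deficit

$$(1+O(\eta))\,N\eta^4R/6 .\tag{9}$$

A *$q$-cycle* takes the options in some order and hits each of them $q$ times in a row. We describe the order by the vector $k$, where $k_i$ is the rank of option $i$ minus $(N+1)/2$. For fixed $q$, uniformly on bounded sets of states, a $q$-cycle acts as

$$x\mapsto x+qh(x-qk)+O(\eta^2).\tag{10}$$

Indeed, (2) gives $u=N+h(x_i-\bar x)+O(\eta^2)$. Each hit advances its option by $N+O(\eta)$ and advances $\bar x$ by $1+O(\eta)$. Adding the $q$ jumps of option $i$ and dropping terms independent of $i$ gives (10). For $q=1$ the same computation and (5) show that the hit on option $i$ has

$$r=x_i-k_i+O(\eta),\tag{11}$$

where $x$ is the state at the start of the cycle.

The *plain cycle* is the 1-cycle in the order $1,\dots,N$. It fixes $x^*$. The remainder in (10) is $\eta^2$ times a smooth function of $(x,\eta)$, because (2) is smooth also at $\eta=0$. So on bounded sets the plain cycle $x\mapsto x'$ satisfies

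$$x'-x^*=(1+h)(x-x^*)+O(\eta^2|x-x^*|).\tag{12}$$

### 5.1. Greedy Behavior

The optimal rotation needs evenly spaced positions, but greedy play drives close positions together.

**Proposition 2.** *For equal initial weights the deficit of $L_{\rm gr}$ is $(1+o(1))N(N^2-1)\eta^4/72$. For all $w$ outside a countable set, which depends on $\eta$, it is at least $(1-o(1))\eta^4/12$.* □

**Proof:** If the spread is at most $Nh$ and $\eta$ is small, greedy play performs a 1-cycle in increasing order of position. If $i$ precedes $j$, then by (10) the difference $x_j-x_i\in[0,Nh]$ decreases by $h(k_j-k_i)+O(\eta^2)$, where $1\le k_j-k_i\le N-1$. So the spread after the cycle is again at most $Nh$. Starting from equal weights, (11) thus gives $r=-k_i+O(\eta)$ in every cycle. The mean of $k_i^2$ is $(N^2-1)/12$, and (8) and (9) give the first claim.

For general $w$ discard the finitely many hits before the spread falls to $N$. Afterwards $u_m=N+O(\eta)$ and $r_m=O(1)$. The sequence $X_m$ is nondecreasing, and it stays within $N$ of $\bar x$, which advances by $1+O(\eta)$ per hit. In particular every option is hit infinitely often. Put $\gamma_m=X_{m+1}-X_m$. By (6),

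$$r_{m+1}-r_m=\gamma_m-1+O(\eta),\qquad u_{m+1}-u_m=h(\gamma_m-1)+O(\eta^2).\tag{13}$$

Suppose first that $\gamma_m\le1-\sqrt\eta$ for some $m$. Hits $m$ and $m+1$ are then on different options. By (13) their landing points are at distance at most $\max\{\gamma_m-h\sqrt\eta/2,\,2h\}$. Let $m'\ge m+2$ be the next hit on either of these options. Then $\gamma_{m'}$ obeys the same bound, and $X_{m'}\le X_m+\gamma_m+N$.

By iteration we eventually obtain disjoint pairs $(m,m+1)$ with $\gamma_m\le2h$, whose positions advance by at most $N+2h$ from one pair to the next. There are thus at least $(1-O(\eta))/N$ such pairs per hit in the long run. By (13) each has $r_m^2+r_{m+1}^2\ge1/2-O(\eta)$. Formula (9) with $R=(1-O(\eta))/(2N)$ gives the claimed bound.

Suppose instead that $\gamma_m>1-\sqrt\eta$ for all $m$. Before hit $m$, the $N$ current positions and the landing point $X_m+u_m$ are the positions of $N+1$ different future hits. So they are pairwise more than $1-\sqrt\eta$ apart. They lie in $[X_m,X_m+N]$ and $u_m=N-O(\eta)$, so the landing point is the rightmost of them.

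Hence, after relabeling, greedy play performs plain cycles forever. Since the state stays bounded, (12) forces it to equal $x^*$. The initial state is then a preimage of a relabeling of $x^*$ under a finite word. Hits are injective, so there are only countably many such states. ∎

### 5.2. An Improvement on the Greedy Behavior

For $j<N$, a *swap of type $j$* is the plain cycle with options $j$ and $j+1$ interchanged. A swap is a correction of fixed size, but the adversary can wait until the growing deviation matches that size very accurately.

**Proposition 3.** *For every $w$ the deficit of $L_{\rm bin}$ is at most*

$$(1+o(1))\,\frac{N(N-1)}3\,\frac{\eta^5}{\ln(1/\eta)}.\tag{14}$$

*Consequently, for each sufficiently small $\eta$, $L_{\rm bin}(T)-L_{\rm gr}(T)$ grows linearly in $T$ for equal initial weights and for all but countably many other $w$.* □

**Proof:** We construct one infinite word. Use coordinates $b\in\mathbb R^{N-1}$ defined by

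$$x=x^*+h\sum_{j<N}b_j(e_j-e_{j+1}),$$

where $e_j$ denotes a unit vector.

*Approach.* Greedy hits bring the spread to at most $N$, so that $|x|\le N^2$. The order vectors $k$ span the state space and sum to zero. Hence there is an integer $q$, depending only on $N$, such that $\max_k\langle qk,z\rangle\ge(3N^2+1)|z|$ for every state $z$.

Let $y$ be a target with $|y|\le N^2$, and put $z=x-y$. If $|z|\le2N^2$, then $|x|\le3N^2$, and by (10) the $q$-cycle with the maximizing order gives

$$|z'|^2\le|z|^2-2qh|z|+O(\eta^2).$$

So $|z|^2$ falls by at least $h^2$ per cycle until $|z|=O(h)$. At that point $|b(x)-b(y)|_\infty\le B_0$, where $B_0$ depends only on $N$. Choose $y$ with all $b_j(y)=B_0+1$, which is an admissible target for small $\eta$. After finitely many hits we have $b\in[1,B]^{N-1}$, where $B=2B_0+1$.

*Epochs.* We show how to pass from any $b(0)\in[1/4,B]^{N-1}$ to a point of $[1/4,1]^{N-1}$. The order vector of the plain cycle is $x^*+O(\eta)$, and a swap of type $j$ adds $e_j-e_{j+1}$ to it. So, as long as $|b|_\infty\le7B$, (12) and (10) give

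$$b'=(1+h)b+O(\eta^2)\quad\text{(plain cycle)},\qquad b'=(1+h)b-e_j+O(\eta)\quad\text{(swap of type }j).$$

Number the cycles of the epoch $t=1,2,\dots$. Suppose that swaps of type $j$ are made at the times in a set $S_j$ of bounded size, and that all other cycles are plain. Since $\sum_t\eta^2(1+h)^{-t}=O(\eta)$, we have

$$(1+h)^{-t}b_j(t)=b_j(0)-\sum_{t'\in S_j,\ t'\le t}(1+h)^{-t'}+O(\eta),\tag{15}$$

provided that $|b|_\infty\le7B$ at all earlier times.

Put $n_j=\lceil b_j(0)\rceil$. The number $(b_j(0)-\Lambda\eta)/n_j$ lies in $[1/5,1]$, and consecutive powers of $(1+h)^{-1}$ differ by at most $h$. We can therefore choose disjoint sets $S_j$ of size $n_j$ with

$$(1+h)^{-t'}=\frac{b_j(0)-\Lambda\eta}{n_j}+O(\eta)\qquad(t'\in S_j).$$

Up to the last swap we have $(1+h)^t\le6$, and (15) gives $|b(t)|_\infty\le7B$ by induction. From the last swap on, (15) reads

$$b_j(t)=(1+h)^t\big(\Lambda\eta+O(\eta)\big).$$

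End the epoch at the first $t$ with $(1+h)^t\Lambda\eta\ge1/2$. The bound on $b$ persists until then, and at the end $b_j=1/2+o(1)$ for all $j$, as required. The epoch has $(1+o(1))\Lambda/h$ cycles, i.e. $(1+o(1))\Lambda/\eta$ hits.

*Cost.* Every epoch after the first has $n_j=1$ for all $j$, and so contains $N-1$ swaps. By (11) the two interchanged hits of a swap have $r=\pm1+O(\eta)$, and all other hits have $r=O(\eta)$. Hence $\sum r_m^2=2(N-1)+o(1)$ over an epoch. Since $V$ stays bounded, (9) applies with $R=(2+o(1))(N-1)\eta/\Lambda$ and gives (14). The last claim follows from Proposition 2. ∎

### 5.3. Optimality of the Improved Behavior

**Proposition 4.** *For every $N$ and $\beta$ there is $\varepsilon(N,\beta)>0$ such that the deficit of $L_{\rm bin}$ is at least $\varepsilon(N,\beta)$ for almost all $w$. As $\eta\to0$ one can take*

$$\varepsilon(N,\beta)=(1-o(1))\,\frac{N(N-1)}3\,\frac{\eta^5}{\ln(1/\eta)} .\qquad\square$$

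Some $w$ must be excluded, since the deficit at $x^*$ is zero.

**Proof:** Cheap words are almost periodic and therefore few, while by (7) each of them serves only an exponentially small set of initial states. To make this precise, call an index $m>N$ a *switch* if $i_m\ne i_{m-N}$, and let $H(f)=-f\ln f-(1-f)\ln(1-f)$.

**Lemma 2.** *Let $M\ge N$ be an integer, $1<u_-<u_*$, and $0<d\le D(u_-)$. Suppose that in every word of any length $n$, played from any state, each switch $m\in(M,n-M]$ satisfies*

$$\sum_{|j-m|\le M}D(u_j)\ge d.\tag{16}$$

*Let $0<f\le1/2$ satisfy*

$$H(f)+(2M+1)f\ln N<(1-f)\ln J(u_-).\tag{17}$$

*Then for almost every initial state there is $K$ such that $C_n\ge fdn-K$ for all words and all $n$.* □

To prove the lemma, call a word of length $n$ *cheap at $x$* if it has $C_n\le fdn$ when played from $x$. Take a word that is cheap at some state. Scan its switches in $(M,n-M]$ from left to right, selecting the first one and then each one that lies more than $2M$ places after the last selected one. The windows (16) of the selected switches are disjoint, so at most $fn$ are selected.

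The word is determined by the selected indices, the $2M+1$ letters starting at each of them, and its first and last $M$ letters. Indeed, every other letter repeats the letter $N$ places earlier. The number of words that are cheap somewhere is thus at most

$$e^{nH(f)}N^{(2M+1)fn+2M}.$$

Now fix a word. It maps the states at which it is cheap injectively into $\{V\le fdn\}$. This set has volume $O(n^{N-1})$, because $V\ge\eta\max_i(\bar x-x_i)-\ln N$. From each such state at most $fn$ jumps are smaller than $u_-$, so by (7) the Jacobian is at least $J(u_-)^{(1-f)n}$. The word is therefore cheap on a set of volume $O\big(n^{N-1}J(u_-)^{-(1-f)n}\big)$.

By (17) the sum of these volumes over all words and all $n$ is finite. By the Borel–Cantelli lemma almost every state has only finitely many cheap words. Since $C_n\ge0$, Lemma 2 follows. States and normalized weights correspond by a diffeomorphism, so they have the same null sets.

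*Arbitrary $\beta$.* Suppose that $u_{m-N},\dots,u_m$ are all sufficiently close to $u_*$. By (6) the increments of $X_j$ in this range are close to $g(u_*)/\eta=u_*/N$. Hence $X_{j'}<X_j+u_j$ for indices in the range with $0<j'-j<N$, which implies $i_{j'}\ne i_j$. Both $i_{m-N},\dots,i_{m-1}$ and $i_{m-N+1},\dots,i_m$ then list all options, so $m$ is not a switch.

Thus (16) holds with $M=N$ and all small $d>0$. Fix any $u_-\in(1,u_*)$, and take $d$ and $f$ small. Lemmas 2 and 1 give the first claim.

*Small $\eta$.* Fix $0<\theta<1/4$ and put $M=N(\lceil2/\theta^2\rceil+1)$. Error terms may now depend on $\theta$. We claim that for small $\eta$ every switch $m\in(M,n-M]$ has

$$\sum_{|j-m|\le M}r_j^2\ge2(1-2\theta)^2.\tag{18}$$

Suppose not. Then $|r_j|<2$ and $u_j=N+O(\eta)$ throughout the window. After a translation of all positions, (6) gives $X_j=j+r_j+O(\eta)$ there. By the choice of $M$, the window contains a block of $N$ consecutive indices before $m-N$, and another after $m$, on which $|r_j|<\theta$. For $j<j'$ in one block,

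$$X_{j'}-X_j\le N-1+2\theta+O(\eta)<u_j,$$

so each block hits every option once.

Let $P$ be the interval of indices from the start of the first block to the end of the second. If an option is hit at index $j_0$ in the first block, give its successive hits in $P$ the labels $j_0,j_0+N,j_0+2N,\dots$. Let $\pi(j)$ be the label of hit $j$. Since all jumps are $N+O(\eta)$, we have $|X_j-\pi(j)|\le\theta+O(\eta)$. Therefore

$$|\pi(j)-j-r_j|\le2\theta\qquad(j\in P).$$

In the second block this forces $\pi(j)=j$. The labels of each option thus exhaust one residue class modulo $N$ in $P$, and $\pi$ is a permutation of $P$. It is not the identity, because $i_m\ne i_{m-N}$. So it moves at least two indices, and each of them has $|r_j|\ge1-2\theta$. This contradiction proves (18).

By (8) and the monotonicity of $D$ on each side of $u_*$, we always have $D(u_j)\ge(1-O(\eta))\kappa\min\{r_j^2,4\}$. So (18) gives (16) with $d=2(1-2\theta)^3\kappa$. Take

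$$u_-=u_*e^{-2\eta},\qquad f=(1-\theta)(N-1)\eta/\Lambda .$$

Then $D(u_-)\ge d$ by (8). The left side of (17) is $(1-\theta+o(1))(N-1)\eta$, and its right side is $(1+o(1))(N-1)\eta$. Hence Lemma 2 applies for small $\eta$. By (9) with $R=fd/\kappa$, the deficit is at least

$$(1-O(\eta))(1-\theta)(1-2\theta)^3\,\frac{N(N-1)\eta^5}{3\Lambda}$$

for almost all $w$. Since $\theta$ is arbitrary, the second claim follows. ∎

### 5.4. Games with Many Options

For fixed $\beta$ and large $N$, the rate $\rho\sim\sqrt{\eta/N}$ is far above the $1/N$ that greedy play obviously secures. Binary penalties still reach the right order, by a scheme that locally reverses the greedy order.

**Proposition 5.** *There is an absolute constant $c>0$ such that $\liminf_T L_{\rm bin}(T)/T\ge c\rho$ for all $N$, all $\beta\ge1/e$ and all $w$.* □

**Proof:** From $g(u)\ge(1-\beta^u)/u\ge\eta/(1+\eta u)$ we get $N\rho^2\le\rho+\eta$, and so $\rho\le(1+\sqrt h)/N$. If $h\le1$, greedy play yields at least $1/N\ge\rho/2$. Assume therefore that $h>1$.

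Rescale the positions to $z_i=\eta x_i$ and give each option mass $\eta$, so that the total mass is $h$. The rescaled jump of option $i$ is $v=\eta u=\eta\sum_je^{z_i-z_j}$. Divide the line into cells $[y,y+1)$, $y\in\mathbb Z$, and treat them from left to right, starting at the first occupied cell. In *stage $y$* take the options of cell $y$ from right to left, and hit each until it leaves the cell.

Let $\mu_y$ be the mass of cell $y$ when its stage begins, and put $\mu_y=0$ for cells before the first. The first jump of an option in a stage is at least the mass then in the cell, since that option is the rightmost one there.

*A stage sends mass at most 4 into any one cell.* Once some first jump is below 1, the mass still to leave the cell is below 1. All earlier options leave in one jump $v\ge1$. After such a hit the next option starts no farther to the right, so its value in (2) is at most

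$$ue^{-g(u)}=u-(1-e^{-v})\le u-1/2 .$$

The landing points of the earlier options thus decrease by at least $\eta/2$ each. Their mass in any one cell is at most $2+\eta\le3$.

*Few stages make long jumps.* No option leaves a cell before the stage of that cell. So every jump in stage $y$ is at most

$$v_y=\sum_{j\ge0}e^{1-j}\mu_{y+j},\qquad\text{where }\sum_{j\ge0}e^{1-j}<5 .$$

Fix an integer $\Delta\ge1$, and call cell $y$ heavy if $\mu_y\ge\Delta/10$. At least half of the options of a heavy cell have a first jump of at least $\Delta/20$. An option makes at most 20 such jumps from any $\Delta$ consecutive cells. So the sum of $\mu_y$ over the heavy ones among these cells is at most $40h$.

If $v_y\ge\Delta$, heavy cells contribute at least $\Delta/2$ to $v_y$. Their contributions to $\Delta$ consecutive values $v_y$ total at most $200h$. Hence at most $400h/\Delta$ of any $\Delta$ consecutive stages have $v_y\ge\Delta$.

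Now let cell $y'$ lie to the right of all initial positions. A stage $y$ with $\Delta<y'-y\le2\Delta$ can send mass to it only if $v_y\ge\Delta$. Therefore

$$\mu_{y'}\le4\Big(1+\sum_{\Delta=1,2,4,\dots}\min\{\Delta,400h/\Delta\}\Big)\le324\sqrt h .$$

After finitely many hits all jumps are thus at most $1620\sqrt h$. From then on the penalized option has probability $\eta/v\ge\sqrt h/(1620N)\ge\rho/3240$ in every round. ∎

## 6. Conclusion

Against an adaptive adversary with a unit budget, the worst case loss of Exp3 is $\rho T+O(1)$, with $\rho$ given by (4). The rotation that attains this rate is unstable. For small $\eta$ the greedy adversary typically falls short by at least order $\eta^4$ per round. The best binary adversary falls short by order $\eta^5/\ln(1/\eta)$, with the sharp constant $N(N-1)/3$. Binary penalties thus remain a very good approximation under bandit feedback, but greedy play is no longer the best way to use them.

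Proposition 4 holds for almost all initial weights, and we have not determined whether equal weights are among its exceptions. The failure of greedy optimality at equal weights does not depend on this. Oblivious adversaries and versions of Exp3 with added exploration are not covered.
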